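\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\def\EE{\mathbb E}
\def\PP{\mathbb P}
\def\QQ{\mathbb Q}
\def\RR{\mathbb R}
\def\cZ{\mathcal Z}
\def\cF{\mathcal F}
\def\eps{\varepsilon}
\def\lmax{\lambda_{\max}}
\def\cx{\le_{\mathrm{cx}}}
\DeclareMathOperator{\tr}{tr}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title{Sharp Concentration of Adapted Random Matrices:\\ A One-Step Formula for Rotation-Invariant Classes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A matrix martingale inequality starts from an assumption on the conditional laws of the increments, such as a bound on a variance, an operator norm, or the Orlicz norms of the marginals. We ask for the best inequality under an \emph{arbitrary} assumption that does not refer to a basis. Our answer is a convex minimization over $\lfloor\log_2d\rfloor$ numbers, which involves only the eigenvalues of one increment minus a diagonal matrix. The minimum is always a lower bound, up to a factor $6$, for the worst-case expected largest eigenvalue. For increments of bounded rank it is also an upper bound up to a constant, for every sample size and dimension. This determines the worst-case error of the sample covariance matrix of adaptively collected data over every rotation-invariant class. For increments of any rank, the formula is sharp up to universal constants as the sample size grows. Applications include the optimal dependence on the Orlicz norm in sub-Weibull covariance estimation with $\alpha\ge2$.
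\end{abstract}

\section{Introduction}

In sequential experiments, the law of each observation depends on the earlier ones. The error of a sample covariance matrix is then a matrix martingale $M_n=\sum_{i=1}^nZ_i$, and what the statistician knows is a set of constraints on the conditional law of $Z_i$. The usual constraints hold in every orthonormal basis if they hold in one. We take this as our only structural assumption.

\begin{definition}[Invariant class]
Let $d\ge2$. An invariant class $\cZ$ is a nonempty set of laws of integrable, mean-zero, real symmetric $d\times d$ matrices that is closed under $Z\mapsto\pm OZO^\top$ for all orthogonal $O$. A $\cZ$-martingale is an adapted sum $M_n=\sum_{i\le n}Z_i$ in which the law of $Z_i$ given $\cF_{i-1}$ belongs to $\cZ$ almost surely. We write
$$W_n(\cZ):=\sup\EE\lmax(M_n),$$
where the supremum runs over all $\cZ$-martingales on all filtrations.
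\end{definition}

\citet{SL} ask how the variance and the Orlicz norm
$$\|\xi\|_{\Psi_\alpha}=\inf\{u>0:\EE\exp(|\xi/u|^\alpha)\le2\}$$
jointly govern concentration, and what happens under dependence. They treat scalar martingales and i.i.d.\ covariance estimation, and leave online adaptive data for future work. Two general bounds are available for that problem. The net argument that they use pays $\sqrt d$ times the standard deviation of a scalar marginal. The matrix Freedman inequality pays $\sqrt{\log d}$ times $\|\EE Z^2\|^{1/2}$. Both can have the wrong order, and each new combination of assumptions seems to call for a new inequality. This suggests a broader question.
\begin{center}
\textit{Given any invariant class, can the optimal bound $W_n(\cZ)$\\ be read off from the law of a single increment?}
\end{center}

We show that it can when the rank is bounded, and for every rank when $n$ is large. Put $L=\lfloor\log_2d\rfloor$, $k_j=2^j$ for $0\le j<L$, and $k_L=d$. Let $P_j$ project onto the first $k_j$ coordinates. For a vector of \emph{gaps} $\delta=(\delta_0,\dots,\delta_{L-1})\in[0,\infty)^L$, set
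\begin{equation}\label{eq:D}
|\delta|=\sum_{l<L}\delta_l,\qquad D_j=\sum_{l=j}^{L-1}\delta_l(I-P_l).
\end{equation}
For sample covariance matrices, the result reads as follows.

\begin{corollary}[Covariance estimation from adaptive data]\label{cor:cov}
Let $d\ge4$, and let $\mathcal X$ be any nonempty set of laws on $\RR^d$ with $\EE XX^\top=I$ that is closed under orthogonal maps. Let $V_n(\mathcal X)$ be the supremum of $\EE\|\sum_{i\le n}(X_iX_i^\top-I)\|$ over adapted sequences with conditional laws in $\mathcal X$. For all $n\ge1$, with universal constants,
$$V_n(\mathcal X)\asymp\inf_{\delta}\Big\{|\delta|+n\sup_{X\in\mathcal X}\max_{j<L}2^{-j}\,\EE\chi_j(X)\Big\},$$
where $\chi_j(x):=\lmax(xx^\top-D_j)-\min\{\|P_jx\|^2,\delta_j\}$.
\end{corollary}

The right-hand side contains no filtration and no sum of random matrices. It depends on $X$ only through the joint law of the $L+1$ lengths $\|P_jX\|$. No moment beyond the second is assumed.

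\subsection{Related works}

The matrix Freedman inequality is due to \citet{Ol} and \citet{Tr}. \citet{Mi} and \citet{MR} replace $d$ by an intrinsic dimension. These bounds are attained by some martingales with the given variance, but need not be attained within a smaller class; see Table~\ref{tab}. For independent summands, the logarithm can often be removed \citep{BBH,BrH}. For independent samples, logarithm-free covariance bounds were proved by \citet{ALPT} and \citet{Ti}, and the dependence on the sub-Gaussian norm was studied by \citet{JLPY} and \citet{WL}.

The closest sequential method is the barrier argument of \citet{BSS}, as randomized by \citet{SV}. It gives a sufficient condition on the tails of all projections of $X$. Corollary~\ref{cor:cov} is also expressed through projections, and it is two-sided for each class. In this respect our model is the formula of \citet{La} for moments of scalar sums.

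It is classical that martingale inequalities correspond to suitably convex or smooth functions on the underlying space; see \citet{Pi} and, for online learning, \citet{SST} and \citet{RS}. That principle does not identify the function. \citet{ALO} interpret barriers as regularizers on density matrices, and our upper bound takes this point of view. Our regularizers are variants of the $\ell_1$--$\ell_2$ interpolation functional used by \citet{MS}.

\begin{table}[t]
\centering
\begin{tabular}{l||c|c}
\hline
Increments, up to predictable rotations & Matrix Freedman & This work\\
\hline
$\pm A$, with $\omega_k=\lambda_k(A)-\lambda_{d+1-k}(A)$ & $\|A\|\sqrt{\log d}$ & $(\sum_{k\le d/2}\omega_k^2/k)^{1/2}$\\
Gaussian, entry variances $\asymp1/\max\{a,b\}$ & $\log d$ & $\sqrt{\log d\,\log\log d}$\\
$XX^\top-I$, $\|X\|^2\le d$, $\Psi_2$-norm at most $K\in[2,d]$ & $\sqrt{d\log d}$ & $\sqrt{d\log K}$\\
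\hline
\end{tabular}
\caption{Bounds on $W_n/\sqrt n$ for large $n$. The last column is two-sided.}
\label{tab}
\end{table}

\subsection{Our contributions}

Section~\ref{sec:low} defines the one-step functional $\Gamma_n(\cZ)$. We construct, in every invariant class, a martingale that attains a fixed fraction of $\Gamma_n$, and we prove the matching upper bound for bounded rank. Section~\ref{sec:high} determines the order of $W_n/\sqrt n$ for large $n$ with no restriction on the rank. Section~\ref{sec:app} evaluates the formulas in three settings. All proofs are in the Supplementary Material.

\textit{Notation.} We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, $\|\cdot\|_{(k)}$ for the sum of the $k$ largest singular values, and $\ip AB=\tr A^\top B$. Eigenvalues are listed in decreasing order, and $\bar\lambda_k(A)$ is the \emph{mean} of the $k$ largest. A flag is a chain of orthogonal projections of ranks $k_0,\dots,k_L$; formula \eqref{eq:D} makes sense for any flag. A density matrix is positive semidefinite with trace one. The letter $\eps$ is an independent random sign, and $C,c>0$ are universal constants unless they carry a subscript.

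\section{Concentration inequalities when the rank is bounded}\label{sec:low}

We say that $\cZ$ has \emph{rank $r$} if each of its members is the law of $Y-\EE Y$ for a random symmetric matrix $Y$ of rank at most $r$. Centered outer products have rank one in this sense, whatever their covariance.

\begin{definition}[One-step functional]
For an invariant class $\cZ$, let
$$v(\delta):=\sup_{Z\in\cZ}\max_{j<L}\EE\bar\lambda_{k_j}(Z-D_j),\qquad \Gamma_n(\cZ):=\inf_{\delta\in[0,\infty)^L}\{|\delta|+nv(\delta)\}.$$
\end{definition}

Picture a spectrum that drops by $\delta_j$ after its $2^j$th eigenvalue. Its width is $|\delta|$, and $v(\delta)$ measures how far one increment can lift a leading group of eigenvalues on average. The function $v$ is nonnegative, convex and nonincreasing. By invariance, it does not depend on the flag.

\begin{lemma}[Lower bound]\label{lem:lower}
For every invariant class and every $n\ge1$, we have $W_n(\cZ)\ge\Gamma_n(\cZ)/6$.
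\end{lemma}

The proof turns a solution of the dual optimization problem into a martingale. The laws it uses are listed in advance, and only their orientation depends on the past. Our main theorem says that no other process does much better.

\begin{theorem}[One-step formula]\label{thm:low}
Let $\cZ$ be an invariant class of rank $r$. For all $n\ge1$ and $d\ge2$,
$$\tfrac16\,\Gamma_n(\cZ)\le W_n(\cZ)\le C\log(2r)\,\Gamma_n(\cZ).$$
If $d\ge4r$, the same bounds hold with $\|M_n\|$ in place of $\lmax(M_n)$.
\end{theorem}

For the upper bound, we follow the conditional expectation of the projection onto the final top eigenvector. This is a martingale of density matrices. At each dyadic rank it can concentrate only by a bounded total amount, and we charge $\delta_j$ for concentration at rank $2^j$.

Deviations above the worst-case mean are controlled by a one-dimensional variance. The next statement follows from a change of measure in the spirit of \citet{Ma}.

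\begin{proposition}[Tail bound]\label{prop:tail}
Suppose that all members of an invariant class satisfy $\|Z\|\le R$ and $\EE(u^\top Zu)^2\le\sigma_*^2$ for all unit vectors $u$. For every $\cZ$-martingale and $t>0$,
$$\PP\big(\lmax(M_n)>8W_n(\cZ)+C\sigma_*\sqrt{nt}+CRt\big)\le e^{-t}.$$
\end{proposition}

\section{Concentration inequalities when the rank can be large}\label{sec:high}

When $n$ is large, the optimal gaps are large compared with one increment, and only second moments matter. For positive gaps, let $D_j^{-1/2}$ be the inverse square root on the range of $I-P_j$, extended by zero. Define
$$q(\delta):=\sup_{Z\in\cZ}\max_{j<L}2^{-j}\,\EE\|P_jZD_j^{-1/2}\|_F^2,\qquad\gamma(\cZ)^2:=\inf_{\delta\in(0,\infty)^L}|\delta|\,q(\delta).$$

\begin{theorem}[Arbitrary rank]\label{thm:high}
Let $\cZ$ be any invariant class with $\sup_{Z\in\cZ}\EE\|Z\|^4<\infty$. Then $\Gamma_n(\cZ)/\sqrt n\to2\gamma(\cZ)$, and
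$$\frac{\gamma(\cZ)}3\le\liminf_{n\to\infty}\frac{W_n(\cZ)}{\sqrt n}\le\limsup_{n\to\infty}\frac{W_n(\cZ)}{\sqrt n}\le C\gamma(\cZ).$$
If the laws in $\cZ$ are Gaussian, then $W_n(\cZ)\le C\gamma(\cZ)\sqrt n$ for every $n$.
\end{theorem}

The expression in $q(\delta)$ is $2^{-j}\sum_{a\le2^j<b}\EE Z_{ab}^2/(D_j)_{bb}$. It has the form of the eigenvalue repulsion of \citet{Dy}, averaged over the leading $2^j$ eigenvalues.

\begin{remark}[The two classical bounds]
Equal gaps give $\gamma^2\le L\sup_Z\|\EE Z^2\|$, which is the variance term of the matrix Freedman inequality. The gaps $\delta_j=2^{j/2}$ give $\gamma^2\le Cd\sigma_*^2$, which is the variance term of the net argument. The two methods thus correspond to two feasible points of one minimization.
\end{remark}

\section{Applications}\label{sec:app}

\subsection{Martingales with a prescribed spectrum}

We first find the optimal Azuma inequality when the whole spectrum of the increments is known.

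\begin{corollary}\label{cor:spec}
Let $A$ be symmetric, $\omega_k=\lambda_k(A)-\lambda_{d+1-k}(A)$, and $\Omega^2=\sum_{k\le d/2}\omega_k^2/k$. For all predictable orthogonal matrices $O_i$,
$$\EE\lmax\Big(\sum_{i\le n}\eps_iO_iAO_i^\top\Big)\le C\Omega\sqrt n.$$
For all large $n$, some predictable choice gives at least $c\Omega\sqrt n$.
\end{corollary}

\subsection{Random matrices with a variance profile}

Let $G_j$ be independent GOE matrices of size $k_j$ with off-diagonal variance one, placed in the upper left corner of a $d\times d$ matrix. The $(a,b)$ entry of $G=\sum_{j\le L}k_j^{-1/2}G_j$ has variance of order $1/\max\{a,b\}$.

\begin{corollary}\label{cor:prof}
For $d\ge4$, the class of all rotations of $G$ has $\gamma\asymp\sqrt{\log d\,\log\log d}$.
\end{corollary}

A sum of $n$ i.i.d.\ copies of $G$ has expected norm of order $\sqrt{n\log d}$ \citep{BH}. Adaptive rotations therefore gain a factor of order $\sqrt{\log\log d}$. The gain comes from repulsion at many scales at once.

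\subsection{Covariance matrix estimation}

Let $\mathcal X(\alpha,K,B)$ consist of the mean-zero laws on $\RR^d$ with identity covariance such that $\|X\|^2\le B$ and $\|\ip Xu\|_{\Psi_\alpha}\le K$ for all unit $u$. Thus $K$ bounds the ratio of the Orlicz norm to the standard deviation. We allow $B=\infty$.

\begin{theorem}[Sub-Weibull covariance estimation]\label{thm:sw}
Let $\alpha\ge2$, $d\ge4$, $2d^{1/2-1/\alpha}\le K\le d$ and $d\le B\le\infty$. Put
$$B_*=\min\{B,K^2d^{2/\alpha}\},\qquad\ell=\log(2K^2d^{2/\alpha}/B_*).$$
For all $n\ge B_*\ell$, with constants depending only on $\alpha$,
$$\frac1nV_n\big(\mathcal X(\alpha,K,B)\big)\asymp\sqrt{\frac{B_*\ell}n}.$$
\end{theorem}

The lower restriction on $K$ is natural, since the class is empty unless $K\ge cd^{1/2-1/\alpha}$; see \eqref{eq:net}. For $B=\infty$ the rate is $Kd^{1/\alpha}/\sqrt n$. The leading term in Theorem 8 of \citet{SL}, for i.i.d.\ data, is $K\log^{1/\alpha}(2K)\sqrt{d/n}$. Hence the power of $d$ can be lowered for every $\alpha>2$, even under adaptivity. At $\alpha=2$ our rate agrees with that of \citet{WL} for independent rows. When $B$ is smaller than $K^2d^{2/\alpha}$, the Orlicz norm enters only through a logarithm, and that logarithm is necessary.

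\section{Discussions}

For invariant classes of bounded rank, finding the optimal expectation bound is now a calculation with one increment. Three questions remain. First, for large rank and small $n$ our bounds differ by the factor $\log(2r)$. We expect some correction to $\Gamma_n$ to be needed when rare increments move many eigenvalues together, but we have not proved this. Second, our classes are closed under a change of sign, so the smallest eigenvalue of a sample covariance matrix is not treated separately from the largest. Third, Proposition~\ref{prop:tail} need not be sharp at every confidence level.

\newpage
\appendix
\begin{center}\textbf{\Large Supplementary Material}\end{center}

We use Ky Fan's principle, $k\bar\lambda_k(A)=\max\{\ip BA:0\preceq B\preceq I,\ \tr B=k\}$, where the maximum is attained at a projection. A mean-zero symmetric random matrix $Y$ is called \emph{$(\delta,v)$-bounded} if
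$$\EE\bar\lambda_{k_j}(\pm Y-D_j)\le v\quad\text{for both signs, every flag and every }j<L.$$
Members of $\cZ$ are $(\delta,v(\delta))$-bounded. The property survives conjugation, a change of sign, convex combinations, conditional expectations, and subtraction of $(\tr Y/d)I$. We set $\delta_{-1}=\delta_L=0$. Three technical lemmas are proved in Section~\ref{sec:tech}.

\section{Proofs for Section~\ref{sec:low}}

\subsection{Proof of Lemma~\ref{lem:lower}}

\textit{Step 1: duality.} A \emph{move} at level $j<L$ is a pair $(Z,\Pi)$, where $Z\in\cZ$ and $\Pi$ is a projection of rank $k_j$ that depends on $Z$. Its gain and loads are
$$g=k_j^{-1}\EE\ip\Pi Z,\qquad w_l=k_j^{-1}\EE\ip\Pi{I-P_l}\,\mathbf 1\{l\ge j\}.$$
By Ky Fan's principle, $v(\delta)$ is the supremum of $g-\sum_l\delta_lw_l$ over all moves. Consider the problem of maximizing $n\sum_mp_mg(m)$ over finitely supported probability vectors $(p_m)$ on the set of moves, subject to
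\begin{equation}\label{eq:load}
n\sum_mp_mw_l(m)\le1\qquad(0\le l<L).
\end{equation}
The move $\Pi=P_j$ has zero loads, so Slater's condition holds. By Lagrange duality, the value of this problem is $\Gamma_n$. Fix a feasible $(p_m)$ with objective value $g^*$. It suffices to prove $g^*\le6W_n$.

\textit{Step 2: piles.} A \emph{pile} of level $b$ and weight $\beta\ge0$ is a matrix $\beta V/k_b$, where $V$ is a projection of rank $k_b$. Two random operations preserve both the total weight and the mean matrix. We can \emph{shrink} a pile to a level $j\le b$, by replacing $V$ with a uniformly random subprojection of rank $k_j$. We can \emph{merge} two piles of the same level, by giving the total weight to one of the two projections, chosen with probability proportional to its weight.

We maintain a density matrix $\rho$ that is a sum of piles. One is the \emph{front}, of weight $1/3$ and projection $F$. The others are \emph{depots}, one for each level $b$, with projections $V_b$. Initially $F=V_L=I$, depot $L$ has weight $2/3$, and the other depots have weight zero. A pile given to a depot is shrunk to its level and merged with it.

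\textit{Step 3: the process.} Run phases $j=L-1,\dots,0$. At the start of phase $j$, shrink the front to level $j$, and transfer weight $2/3-x_j$ from depot $j+1$ to depot $j$. The number $x_j$ is specified in Step 4. Then perform $n$ \emph{trials} of each move $m$ of level $j$, as follows.

Choose projections $Q_{j+1},\dots,Q_L$ in turn, so that $Q_b\preceq V_b$ has rank $q_b=k_b-k_{b-1}$ and is orthogonal to $F+Q_{j+1}+\dots+Q_{b-1}$. This is possible because the latter projection has rank $k_{b-1}$. Let $O$ be uniform among the orthogonal matrices that carry $P_j$ to $F$ and each $P_b-P_{b-1}$ to $Q_b$. With probability $p_m$, draw a fresh copy $(Z,\Pi)$ of the move, append the increment $OZO^\top$ to the martingale, and replace $F$ with $O\Pi O^\top$. Otherwise append nothing.

Put $y_b=p_m(w_{b-1}-w_b)/3\ge0$ for $b>j$, where $w_L=0$. Averaging over $O$ shows that the mean change of the front is
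$$\sum_{b>j}y_b\Big(\frac{Q_b}{q_b}-\frac F{k_j}\Big).$$
We cancel this change whether or not the move is executed. For each $b>j$, remove $y_bV_b/q_b$ from depot $b$. Give depot $j$ the two piles $y_b(V_b-Q_b)/q_b$ and $y_bF/k_j$, with the old $F$. They have levels $b-1$ and $j$, and their total weight $y_bk_b/q_b$ equals the weight removed. Thus $\rho$ is a martingale with trace one.

\textit{Step 4: no depot is overdrawn.} All weights are deterministic. Let $x_l$ be the total weight that the trials move from depots of level greater than $l$ to depots of level at most $l$. Since $k_b/q_b\le2$, constraint \eqref{eq:load} gives $x_l\le2/3$. Including the transfer at the start of phase $l$, a total of exactly $2/3$ crosses this boundary. So every depot $b\ge1$ ends with weight zero. It receives all of its weight before it gives any away, so its weight is never negative. Depot $0$ only receives.

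\textit{Step 5: the value.} Let $N$ be the number of increments appended, so that $\EE N=n$. Given the past, the update of the depots in a trial is independent of its increment, which has mean zero. The martingale property of $\rho$ therefore gives
$$\EE\lmax(M_N)\ge\EE\ip{\rho_{\rm final}}{M_N}=\frac13\sum_mnp_mg(m)=\frac{g^*}3.$$
Let $\cF_{i-1}$ contain everything that precedes the $i$th draw of a pair $(Z,\Pi)$. After time $N$, continue with independent increments from a fixed law in $\cZ$. Then $M$ is a $\cZ$-martingale and $N$ is a bounded stopping time. Cut time into blocks of length $n$. Subadditivity of $\lmax$, and optional stopping within each block, give $\EE\lmax(M_N)\le W_n\EE\lceil N/n\rceil\le2W_n$. \qed

\subsection{Proof of Theorem~\ref{thm:low}}

The following inequality holds for every rank and will also be used for Theorem~\ref{thm:high}.

\begin{lemma}\label{lem:master}
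Let $(\rho_i)_{0\le i\le n}$ be a martingale of positive definite density matrices. Let $Y_i$ be adapted and traceless, with $(\delta,v)$-bounded conditional laws. At time $i$, use the flag spanned by the leading vectors of a predictable ordered eigenbasis of $\rho_{i-1}$, and let $\eta_{ij}$ be given by Lemma~\ref{lem:local}. There are predictable matrices $0\preceq N_{ij}\preceq P_j$, diagonal in that basis, such that, with $\zeta_{ij}=\ip{N_{ij}}{Y_i}/k_j$,
$$\sum_{i=1}^n\EE\ip{\rho_i-\rho_{i-1}}{Y_i}\le C(|\delta|+nv)+C\sum_{j=1}^L\Big(\sum_{i=1}^n\EE[\eta_{ij}^2+\zeta_{ij}^2]\Big)^{1/2}.$$
\end{lemma}

\begin{proof}
Fix $i$ and write $\rho=\rho_{i-1}$, $\rho'=\rho_i$ and $Y=Y_i$. Use the notation of Lemma~\ref{lem:reg}, with primes for quantities built from $\rho'$. Put $s_L=\beta_L=0$, $T_L=I$ and $R_L=\rho$. Since $R_0=0$, the matrix $\rho$ is the sum of the slices
$$S_j=R_j-R_{j-1}=s_{j-1}T_{j-1}-s_jT_j,\qquad1\le j\le L.$$
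Each slice has rank at most $k_j$ and satisfies $0\preceq S_j\preceq s_{j-1}I$. The same holds with primes, and $S_j=P_jS_jP_j$. Expanding $P_j(S_j'-S_j)P_j$ and summing over $j$, we get
\begin{equation}\label{eq:split}
\rho'-\rho=\sum_{j=1}^L(S_j'-P_jS_j'P_j)+\sum_{j=1}^LE_j+\sum_{j=1}^L(s_{j-1}'-s_{j-1})N_j,
\end{equation}
where $N_1=P_1T_0$, $N_j=(P_j-P_{j-1})T_{j-1}$ for $j\ge2$, and
$$E_j=P_j\big[s_{j-1}'(T_{j-1}'-T_{j-1})-s_j'(T_j'-T_j)\big]P_j.$$

For the first sum, apply Lemma~\ref{lem:local}(b) with $s=s_{j-1}'$. Since $\sum_{j\le l}S_j'=R_l'$, the penalty terms add up to at most
$$C\sum_{l<L}(\delta_{l-1}+\delta_l)\ip{R_l'}{I-P_l}\le C\sum_{l<L}(\delta_{l-1}+\delta_l)\beta_l.$$
For the second sum, note that $\|E_j\|\le2s_{j-1}'$ and $\|E_j\|_F^2\le4s_{j-1}'(\beta_{j-1}+\beta_j)$. Apply Lemma~\ref{lem:local}(a) with $s=2s_{j-1}'$. As $k_j\le4k_{j-1}$, pairing \eqref{eq:split} with $Y$ yields
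$$\ip{\rho'-\rho}Y\le C\sum_{l<L}(\delta_{l-1}+\delta_l+\delta_{l+1})\beta_l+C\sum_{j=1}^L\Big[a_{j-1}\eta_{ij}+|a_{j-1}'-a_{j-1}|\big(\eta_{ij}+|\zeta_{ij}|\big)\Big].$$

Now sum over $i$ and take expectations. Identity \eqref{eq:breg} telescopes, so for each $l$ the expected sum of the $\beta_l$ over time is at most $1$. The first sum thus contributes $C|\delta|$. The $a_j$ are predictable and have bounded sum, so the terms $a_{j-1}\eta_{ij}$ contribute $Cnv$. For the remaining terms, use $(a_l'-a_l)^2\le64\beta_l$ and the Cauchy--Schwarz inequality.
\end{proof}

We turn to the theorem. The lower bound is Lemma~\ref{lem:lower}. For the upper bound, fix $\delta$ with $v=v(\delta)<\infty$.

\textit{Step 1: reductions.} By Lemma~\ref{lem:cx}, at the cost of a factor $2$ we may replace each law $Z$ by that of $(Z-Z')/2$, where $Z'$ is an independent copy. The new laws are symmetric and $(\delta,v)$-bounded, and the matrices have rank at most $2r$. Write such an increment as $zI+Y$ with $\tr Y=0$. The scalar parts do not affect $\EE\lmax(M_n)$.

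Both $\lmax(\pm Y-D_0)\ge\pm Y_{11}$ and $\lmax(\pm Y-D_0)\ge\lmax(\pm Y)-|\delta|$ hold. Adding over the two signs gives $\EE(\|Y\|-2|\delta|)_+\le2v$, and hence
$$\EE\|Y\|\mathbf 1\{\|Y\|>4|\delta|\}\le4v.$$
At a total cost of $4nv$, we set the increment to zero on this event. The result is still $(\delta,v)$-bounded: it is the average of the increment and of the equally distributed matrix obtained by changing its sign on the event. So we may assume $\|Y\|\le4|\delta|$.

\textit{Step 2: the fluctuations are small at large ranks.} Apply Lemma~\ref{lem:local}(a) with $E=P_jYP_j$ and with $s$ a large multiple of $|\delta|$. This gives
\begin{equation}\label{eq:frob}
\EE\|P_jYP_j\|_F^2\le Ck_j|\delta|v.
\end{equation}
We claim that
\begin{equation}\label{eq:fluct}
\EE[\eta_{ij}^2+\zeta_{ij}^2]\le C\min\{1,r/k_j\}\,|\delta|v.
\end{equation}
If $k_j<4r$, this follows from $\eta_{ij}\le2\|Y\|$, $\EE\eta_{ij}\le Cv$ and \eqref{eq:frob}.

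Let $k_j\ge4r$. All but at most $2r$ eigenvalues of $Y$ equal $-z$, and the same is true of its compression to the range of $P_j$. Since $\tr Y=0$ and $d\ge4r$,
\begin{equation}\label{eq:z}
|z|\le\frac{4r}d\|Y\|,\qquad\EE z^2\le\frac{8r}{d^2}\,\EE\|Y\|_F^2\le\frac{Cr}d\,|\delta|v.
\end{equation}
Consequently,
$$\eta_{ij}\le\frac2{k_j}\|Y\|_{(k_j)}\le\frac{Cr}{k_j}|\delta|,\qquad|\zeta_{ij}|\le\frac{\sqrt{2r}}{k_j}\|P_jYP_j\|_F+|z|.$$
Together with \eqref{eq:frob} and \eqref{eq:z}, these bounds prove \eqref{eq:fluct}.

\textit{Step 3: conclusion.} Let $u$ be a top unit eigenvector of $\sum_{i\le n}Y_i$, and put $\rho_i=\frac12\EE[uu^\top+I/d\mid\cF_i]$. Then
\begin{equation}\label{eq:dual}
\EE\lmax\Big(\sum_{i\le n}Y_i\Big)=2\sum_{i\le n}\EE\ip{\rho_i-\rho_{i-1}}{Y_i}.
\end{equation}
We have $\sum_j\min\{1,r/k_j\}^{1/2}\le C\log(2r)$. By Lemma~\ref{lem:master} and \eqref{eq:fluct}, the quantity \eqref{eq:dual} is at most
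$$C(|\delta|+nv)+C\log(2r)\sqrt{|\delta|nv}\le C\log(2r)(|\delta|+nv).$$
Now minimize over $\delta$. For the norm, apply this bound to $\pm M_n$ and add $\EE|\sum_iz_i|$. When $d\ge4r$, the latter is at most $4nv+C\sqrt{n|\delta|v}$ by \eqref{eq:z}. \qed

\subsection{Proof of Proposition~\ref{prop:tail}}

Let $A\in\cF_n$ have probability at least $e^{-t}$, and let $\QQ=\PP(\,\cdot\mid A)$. Write $\EE_{i-1}$ for conditional expectation under $\PP$. Put
$$f_i=\PP(A\mid\cF_i)/\PP(A\mid\cF_{i-1}),\qquad h_i=\EE_{i-1}[f_i\log f_i-f_i+1].$$
The chain rule for relative entropy gives $\EE_\QQ\sum_ih_i\le t$.

Let $Y_i=Z_i\mathbf 1\{f_i\le2\}$. Its conditional mean under $\QQ$ is $\mu_i=\EE_{i-1}[Z_i(f_i\mathbf 1\{f_i\le2\}-1)]$. Both $f\mathbf 1\{f>2\}$ and $(f\mathbf 1\{f\le2\}-1)^2$ are at most $C(f\log f-f+1)$. Hence $\|\mu_i\|\le C\sigma_*\sqrt{h_i}$, and
$$\EE_\QQ\sum_i\|Z_i-Y_i\|\le CRt,\qquad\EE_\QQ\sum_i\|\mu_i\|\le C\sigma_*\sqrt{nt}.$$

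For convex $\Phi$, the function $\varphi(Y)=\EE\Phi(\eps Y)-\Phi(0)$ is nonnegative, convex, and zero at the origin. Conditionally on the past, it follows that $\EE_\QQ\varphi(2Y_i)\le2\EE\varphi(2Z_i)\le\EE\varphi(4Z_i)$. By \eqref{eq:sym}, the conditional law of $Y_i-\mu_i$ under $\QQ$ is dominated in convex order by $4(Z-Z')$ for some $Z\in\cZ$. Lemma~\ref{lem:cx} now gives
$$\EE_\QQ\lmax(M_n)\le8W_n+C\sigma_*\sqrt{nt}+CRt.$$
So $\lmax(M_n)$ cannot exceed this bound on an event of probability at least $e^{-t}$. \qed

\section{Proofs for Section~\ref{sec:high}}

\subsection{Proof of Theorem~\ref{thm:high}}

Subtracting traces changes none of $W_n$, $\Gamma_n$ and $\gamma$, so assume that the increments are traceless. In this proof, $O(\cdot)$ and $o(\cdot)$ may depend on $d$, $\delta$ and $\cZ$.

\textit{Step 1: the limit of $\Gamma_n$.} For positive gaps, second-order perturbation theory gives
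$$k_j\bar\lambda_{k_j}(tZ-D_j)=t\ip{P_j}Z+t^2\|P_jZD_j^{-1/2}\|_F^2+O(t^3\|Z\|^3).$$
Therefore
\begin{equation}\label{eq:pert}
v(\delta/t)=tq(\delta)+O(t^2)\qquad(t\downarrow0).
\end{equation}
By homogeneity, $\inf_\delta\{|\delta|+q(\delta)\}=2\gamma$. Taking $t=n^{-1/2}$ gives $\limsup\Gamma_n/\sqrt n\le2\gamma$.

Conversely, let $\sqrt n\,\delta^{(n)}$ attain $\Gamma_n$ up to an error of $1$. Pass to a subsequence that realizes the lower limit and along which $\delta^{(n)}\to\delta$. Fix $\delta^+$ strictly larger than $\delta$ in every coordinate. Monotonicity of $v$ and \eqref{eq:pert} give
$$\liminf\Gamma_n/\sqrt n\ge|\delta|+q(\delta^+)\ge2\gamma-|\delta^+-\delta|.$$
Thus $\Gamma_n/\sqrt n\to2\gamma$, and Lemma~\ref{lem:lower} gives the lower bound on $W_n$.

For the upper bound, fix positive gaps $\delta$ and write $q=q(\delta)$. We start from \eqref{eq:dual}, and split each $Z_i$ into its off-diagonal and diagonal parts in the eigenbasis of $\rho_{i-1}$.

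\textit{Step 2: the off-diagonal part.} Half of this part is the average of $(Z_i-JZ_iJ)/2$ over diagonal sign matrices $J$. It is therefore $(\sqrt n\delta,v(\sqrt n\delta))$-bounded, and Lemma~\ref{lem:master} applies to it with $\zeta_{ij}=0$. By H\"older's inequality and \eqref{eq:pert},
$$\EE\eta_{ij}^2\le(\EE\eta_{ij})^{2/3}(\EE\eta_{ij}^4)^{1/3}=O(n^{-1/3}).$$
The off-diagonal parts thus contribute at most $\sqrt n\,(C|\delta|+Cq+o(1))$.

\textit{Step 3: the diagonal part.} Put $b_j=\delta_{j-1}+\delta_j$. Apply Lemma~\ref{lem:local}(a) with gaps $\delta/t$, $s=1$ and $E=(ct/b_j)P_jZP_j$, on the event $\|E\|\le1$. Letting $t\downarrow0$ gives $\EE\|P_jZP_j\|_F^2\le Ck_jb_jq$ for every flag. Averaging over subsets of $k_l$ coordinates, for $l\le j$, we obtain in every orthonormal basis
\begin{equation}\label{eq:diag}
\sum_{a\le k_j}\EE Z_{aa}^2\le Ck_jb_j^*q,\qquad b_j^*:=\min_{l\le j}b_l.
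\end{equation}
Define
$$h(x)=\sum_{m=0}^{2L}b^*_{\lfloor m/2\rfloor}\frac{x^2}{x+2^{-m}}.$$
Then $0\le\tr h(\rho)\le4|\delta|$ for all density matrices. Since $h$ is smooth and uniformly convex on $[0,1]$, for $x,y\in[0,1]$ and $z\in\RR$ we have
$$(y-x)z\le h(y)-h(x)-h'(x)(y-x)+z^2/h''(x)+O(|z|^3).$$
Apply this to the diagonal entries of $\rho_{i-1}$, $\rho_i$ and $Z_i/\sqrt n$. Because $\sum_ah((\rho_i)_{aa})\le\tr h(\rho_i)$, the first three terms telescope in expectation to at most $4|\delta|$.

For the fourth term, let $x_j$ be eigenvalue number $k_{j-1}+1$ of $\rho_{i-1}$, with $k_{-1}=0$. Choose the largest $m\le2j$ with $2^{-m}\ge x_j$. Then $2^{-m}\le2x_j+4^{-j}$, and $h''\ge b_j^*2^m/4$ on $[0,x_j]$. By \eqref{eq:diag},
$$\sum_a\frac{\EE[(Z_i)_{aa}^2\mid\cF_{i-1}]}{h''(\lambda_a(\rho_{i-1}))}\le Cq\sum_{j=0}^Lk_j(2x_j+4^{-j})\le Cq.$$
So the diagonal parts also contribute at most $\sqrt n\,(C|\delta|+Cq+o(1))$. Minimizing over $\delta$ proves the upper bound.

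Finally, a Gaussian increment has the law of $m^{-1/2}$ times a sum of $m$ independent copies of itself. For Gaussian classes this gives $W_n\le W_{nm}/\sqrt m$, and we let $m\to\infty$. \qed

\section{Proofs for Section~\ref{sec:app} and Corollary~\ref{cor:cov}}

\subsection{Proof of Corollary~\ref{cor:spec}}

Let $\cZ=\{\eps OAO^\top\}$ and $\tau_j=2^{-j}\sum_{k\le2^j}\omega_k^2$. If $\mu$ is a median eigenvalue of $A$, then
$$\|P_jZD_j^{-1/2}\|_F^2\le\delta_j^{-1}\|P_j(Z-\mu I)\|_F^2\le2^j\tau_j/\delta_j.$$
Conversely, let $u_k$ be the ordered eigenvectors of $A$. Choose a flag in which the range of $P_j$ is spanned by the vectors $u_k+u_{d+1-k}$, $k\le2^j$, and the range of $P_{j+1}$ contains the corresponding differences. The left-hand side is then at least $2^j\tau_j/(4\delta_j)$. Hence $q(\delta)\asymp\max_j\tau_j/\delta_j$, and $\gamma^2\asymp\sum_j\tau_j\asymp\Omega^2$.

The lower bound follows from Theorem~\ref{thm:high}. For the upper bound, Jensen's inequality lets us replace $\eps_i$ by $\sqrt{\pi/2}\,\eps_i|g_i|$, with independent standard normal $g_i$. The Gaussian case of that theorem then applies. \qed

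\subsection{Proof of Corollary~\ref{cor:prof}}

For projections $P,Q$, we have $\EE\|PG_lQ\|_F^2=\tr(PP_l)\tr(QP_l)+\tr(PP_lQP_l)$. So for any flag $(P_j')$ and $b>j$,
$$\EE\|P_j'G(P_b'-P_j')\|_F^2\le2\sum_lk_l^{-1}\min\{k_j,k_l\}\min\{k_b,k_l\}\le Ck_j(b-j).$$
With all gaps equal to $1$, summation by parts gives $q\le C\log(2L)$. Hence $\gamma^2\le CL\log(2L)$.

For the standard flag, $\EE\|P_jG(P_b-P_{b-1})\|_F^2\ge k_j/2$ when $b>j$. Averaging over $j$ and using the Cauchy--Schwarz inequality, we find
$$q(\delta)\ge\frac1{2L}\sum_{m=1}^L\sum_{j=0}^{L-m}\frac1{\delta_j+\dots+\delta_{j+m-1}}\ge\frac1{2L}\sum_{m=1}^L\frac{(L-m+1)^2}{m|\delta|}\ge\frac{cL\log(2L)}{|\delta|}.$$
This is the matching lower bound. \qed

\subsection{Proof of Corollary~\ref{cor:cov}}

Let $\cZ=\{\eps XX^\top:X\in\mathcal X\}$, and let $V_n^\eps$ be the supremum of $\EE\|M_n\|$ over $\cZ$-martingales. Lemma~\ref{lem:cx} and \eqref{eq:sym} give $V_n\le2V_n^\eps$ and $V_n^\eps\le2V_n+\sqrt n$. If $u$ is uniform on a great circle, then $\EE_u|\ip xu^2-1|\ge c$ for every $x$. Hence some fixed $u$ has $\EE|\ip Xu^2-1|\ge c$, and the Marcinkiewicz--Zygmund inequality for i.i.d.\ samples gives $V_n\ge c\sqrt n$. By Theorem~\ref{thm:low}, $V_n\asymp V_n^\eps\asymp\Gamma_n(\cZ)$.

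It remains to compare the integrands, and we may assume that the gaps are positive. Fix $x$ and $j$, and put
$$a=\|P_jx\|^2,\qquad m=\min\{a,\delta_j\},\qquad g=\|D_j^{-1/2}x\|^2.$$
Let $z_+=\lmax(xx^\top-D_j)$ and $z_-=-\lambda_{k_j}(-xx^\top-D_j)$. By interlacing, the other $k_j-1$ leading eigenvalues of both matrices vanish, and $z_-\le m$. Thus
$$2k_j\,\EE_\eps\bar\lambda_{k_j}(\eps xx^\top-D_j)=z_+-z_-\ge\chi_j(x).$$

For the reverse bound, recall that when $z_+>0$ it solves the secular equation
\begin{equation}\label{eq:sec}
1=\frac a{z_+}+\sum_{b>k_j}\frac{x_b^2}{z_++(D_j)_{bb}}.
\end{equation}
If $z_+<2\delta_j$, this gives $z_+-a\ge z_+g/3\ge ag/3$. Otherwise $\chi_j\ge m$. In both cases $m\min\{1,g\}\le3\chi_j$.

Let $\tilde z_\pm$ denote the same quantities for the gaps $2\delta$. If $a>0$ and $\tilde z_-<\delta_j$, then
$$\frac a{\tilde z_-}=1+\sum_{b>k_j}\frac{x_b^2}{2(D_j)_{bb}-\tilde z_-}\le1+g.$$
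So in all cases $\tilde z_-\ge m/(1+g)\ge m-3\chi_j$. Since $\tilde z_+\le z_+$, we get $\tilde z_+-\tilde z_-\le4\chi_j$. \qed

\subsection{Proof of Theorem~\ref{thm:sw}}

Put $k_*=(B_*/K^2)^{\alpha/2}\le d$. Then $\ell\asymp_\alpha\log(2d/k_*)$ and $\ell\le C\log d$.

\textit{Upper bound.} For a projection $P$ of rank $k$, a $1/2$-net of size $5^k$ and the moments of order $k+2p$ of the marginals give
\begin{equation}\label{eq:net}
\big\|\,\|PX\|^2\big\|_{L_p}\le CK^2(k+p)^{2/\alpha}.
\end{equation}
Take $p=6\log d$. For $1\le b\le L$, set $u_b=\min\{1,((k_b+p)/k_*)^{1/\alpha}\}$ if $k_*\ge\sqrt d$, and $u_b=1$ otherwise. In both cases,
$$\big\|\,\|P_bX\|^2\big\|_{L_p}\le CB_*u_b^2,\qquad\sum_{b:\,u_b<1}u_b\le C_\alpha,\qquad\sum_bu_b\le C_\alpha\ell.$$
Choose $\delta_{b-1}=B_*u_b/\theta$, where $\theta=c_\alpha\sqrt{B_*\ell/n}$. With $a$ and $g$ as in the previous proof,
$$\tilde g:=\frac a{\delta_j}+g\le\sum_{b>j:\,u_b<1}\frac{\|P_bX\|^2}{\delta_{b-1}}+\frac{\theta\|X\|^2}{B_*}.$$
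Hence $\|\tilde g\|_{L_p}\le C_\alpha\theta\le1/8$ if $c_\alpha$ is small.

When $\tilde g\le1/2$, equation \eqref{eq:sec} gives $\chi_j\le a/(1-g)-a\le2a\tilde g$. Also $\chi_j\le\|X\|^2$ always. Therefore
$$\chi_j(X)\le2a\tilde g+\|X\|^2(2\tilde g)^{p/2}.$$
Interpolating between $\|a\|_{L_1}=k_j$ and $\|a\|_{L_2}\le CK^2k_j$ gives $\|a\|_{L_{p/(p-1)}}\le Ck_j$. By H\"older's inequality and $K^2d\le2^p$,
$$\EE\chi_j\le Ck_j\|\tilde g\|_{L_p}+CK^2d\,(2\|\tilde g\|_{L_p})^{p/2}\le C_\alpha k_j\theta.$$
Corollary~\ref{cor:cov} yields $V_n\le C_\alpha(B_*\ell/\theta+n\theta)\le C_\alpha\sqrt{nB_*\ell}$.

\textit{Lower bound.} Let $\sigma$ be uniform on the unit sphere of $\RR^k$. Since $k|\sigma_1/2|^\alpha\le k\sigma_1^2/4$ and $\EE e^{k\sigma_1^2/4}\le\sqrt2$, we have $\|\sigma_1\|_{\Psi_\alpha}\le2k^{-1/\alpha}$.

Put $R=\max\{d,B_*/4\}\le B_*$. Call $j<L$ admissible if $2\sqrt R\,k_{j+1}^{-1/\alpha}\le K$. This holds for $j=L-1$, and whenever $k_{j+1}\ge2^\alpha k_*$. So at least $c_\alpha\ell$ indices are admissible.

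For an admissible $j$, define $X$ as follows. With probability $k_{j+1}/R$, it is uniform on the sphere of radius $\sqrt R$ in the range of $P_{j+1}$. With probability $(d-k_{j+1})/R$, it is uniform on the sphere of the same radius in the orthogonal complement. Otherwise it is zero. The complement is trivial or has dimension at least $k_{j+1}$, so $X\in\mathcal X(\alpha,K,B)$.

In the first case, $a\in[R/8,7R/8]$ with conditional probability at least $c$. On this event, the bounds $\chi_j\ge R-2\delta_j$ and $3\chi_j\ge m\min\{1,g\}$ give $\chi_j\ge c\min\{R,R^2/\delta_j\}$. Hence $2^{-j}\EE\chi_j\ge c\min\{1,R/\delta_j\}$. Let $y$ be the smallest gap with an admissible index. By Corollary~\ref{cor:cov} and $n\ge B_*\ell$,
$$V_n\ge c_\alpha\inf_{y>0}\big\{\ell y+n\min\{1,R/y\}\big\}\ge c_\alpha\sqrt{nB_*\ell}.$$
This matches the upper bound. \qed

\section{Technical Lemmas}\label{sec:tech}

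Write $Y\cx Z$ if $\EE\Phi(Y)\le\EE\Phi(Z)$ for all convex Lipschitz $\Phi$. For an independent copy $Y'$ of $Y$, Jensen's inequality gives
\begin{equation}\label{eq:sym}
Y-\EE Y\cx Y-Y',\qquad\eps(Y-\EE Y)\cx Y-Y',\qquad Y-Y'\cx2\eps Y.
\end{equation}
The first lemma is a standard consequence of dynamic programming.

\begin{lemma}\label{lem:cx}
Suppose that the conditional law of each increment of $M$ is dominated in convex order by a member of $\cZ$. For convex Lipschitz $\Phi$, the value $\EE\Phi(M_n)$ is at most the supremum of the same quantity over $\cZ$-martingales.
\end{lemma}

\begin{proof}
Put $U_n=\Phi$ and $U_{i-1}(A)=\sup_{Z\in\cZ}\EE U_i(A+Z)$. Each $U_i$ is convex and Lipschitz, or identically infinite. Choosing nearly optimal laws on the cells of a fine grid shows that the supremum in the lemma equals $U_0(0)$. If it is finite, then $U_i(M_i)$ is a supermartingale.
\end{proof}

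The next lemma converts the one-step hypothesis into bounds for arbitrary test matrices.

\begin{lemma}\label{lem:local}
Let $Y$ be traceless and $(\delta,v)$-bounded, and fix a flag. There are functions $\eta_0,\dots,\eta_L$ of $Y$, with $\EE\eta_j\le Cv$ and $0\le\eta_j\le2\|Y\|_{(k_j)}/k_j$, such that the following bounds hold simultaneously for all $s>0$.
\begin{enumerate}
\item[(a)] For every symmetric $E=P_jEP_j$ with $\|E\|\le s$,
$$\ip EY\le C(\delta_{j-1}+\delta_j)\|E\|_F^2/s+sk_j\eta_j.$$
\item[(b)] For every $B$ with $0\preceq B\preceq sI$ and $\tr B\le sk_j$,
$$\ip{B-P_jBP_j}Y\le C\ip B{D_j+\delta_{j-1}(I-P_j)}+sk_j\eta_j.$$
\end{enumerate}
\end{lemma}

\begin{proof}
By scaling, take $s=1$. Both left-hand sides are at most $2\|Y\|_{(k_j)}$, so the upper bound on $\eta_j$ can be imposed at the end by truncation. Below, $\xi$ denotes a nonnegative function of $Y$ with $\EE\xi\le Cv$. It may change from line to line and may depend on the projections involved, but never on the test matrix.

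For any flag and $j<L$, Ky Fan's principle gives
\begin{equation}\label{eq:kf}
\ip{B-P_j}Y\le\ip B{D_j}+k_j\xi\qquad(0\preceq B\preceq I,\ \tr B=k_j),
\end{equation}
with $\xi=\bar\lambda_{k_j}(Y-D_j)-\ip{P_j}Y/k_j$.

\textit{Off-diagonal blocks.} Let $P\perp Q$ be projections of rank $k_j$, $j<L$, and let $H=PHQ$ with $\|H\|\le1$. The matrix
$$B=P+\tfrac12(H+H^\top+H^\top H-HH^\top)$$
is admissible in \eqref{eq:kf}. Indeed, a singular value $h$ of $H$ produces a $2\times2$ block with trace $1$ and determinant $h^2(1-h^2)/4$. Use a flag with $P_j=P$ and $P_{j+1}\succeq P+Q$, so that $\ip B{D_j}=\delta_j\|H\|_F^2/2$. Adding the same inequality for $(Q,P,H^\top)$ cancels the quadratic terms on the left:
\begin{equation}\label{eq:off}
\ip{H+H^\top}Y\le\delta_j\|H\|_F^2+k_j\xi.
\end{equation}

\textit{Proof of (a).} Write $E=E_0+tP_j$ with $\tr E_0=0$. Then $\|E_0\|\le2$, $|t|\le1$ and $\|E\|_F^2=\|E_0\|_F^2+k_jt^2$. We treat the two terms separately.

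If $j=0$, then $E_0=0$. Otherwise, let $(P,Q)$ be a uniformly random orthogonal pair of subprojections of $P_j$, each of rank $k_{j-1}$. The orthogonal group acts irreducibly on traceless symmetric matrices, so $\EE[PE_0Q+QE_0P]=\kappa E_0$ for a scalar $\kappa$. For a uniform orthonormal pair $u,u'$ in the range of $P_j$, we have $\EE(u^\top E_0u')^2=\|E_0\|_F^2/((k_j-1)(k_j+2))$. Hence
$$\kappa=\frac{2k_{j-1}^2}{(k_j-1)(k_j+2)}\ge\frac18.$$
Averaging \eqref{eq:off} at level $j-1$, with $H=PE_0Q/2$, gives $\ip{E_0}Y\le C\delta_{j-1}\|E_0\|_F^2+k_j\xi$.

If $j=L$, then $\ip{P_j}Y=0$. Otherwise, let $Q$ be a uniformly random projection of rank $k_j$ orthogonal to $P_j$. Let $(e_a)$ and $(f_a)$ be orthonormal bases of the two ranges. Then $t(P_j-Q)=H+H^\top$ with $H=\frac t2\sum_a(e_a+f_a)(e_a-f_a)^\top$, and \eqref{eq:off} applies. Since $\tr Y=0$, averaging over $Q$ gives
$$\frac d{d-k_j}\,t\ip{P_j}Y\le\delta_jk_jt^2+k_j\xi.$$
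This proves (a).

\textit{Proof of (b).} We may assume $j<L$. Put $P=P_j$, $Q=I-P$, $H=PBQ$ and $F=QBQ$. From $B^2\preceq B$ we get $H^\top H\preceq F$. Define
$$G=HH^\top+k_j^{-1}\big(\tr F-\|H\|_F^2\big)P,\qquad\tilde B=P+\tfrac14(H+H^\top+F-G).$$
Then $HH^\top\preceq G\preceq2P$ and $\tr G=\tr F$. It follows that $\tr\tilde B=k_j$ and
$$\tilde B\succeq\tfrac14(P+H)^\top(P+H),\qquad I-\tilde B\succeq\tfrac14(Q-H)(Q-H)^\top.$$
So \eqref{eq:kf} applies to $\tilde B$, and gives
$$\ip{B-PBP}Y\le\ip GY+\ip B{D_j}+k_j\xi.$$
Finally, bound $\ip GY$ by (a), using $\|G\|_F^2\le2\tr F$ and $\delta_j\tr F\le\ip B{D_j}$.
\end{proof}

The last lemma supplies one bounded regularizer for each dyadic rank.

\begin{lemma}\label{lem:reg}
Let $\rho$ be a positive definite density matrix. For $j<L$, let $s_j>0$ solve
$$\|\min(\rho/s_j,I)\|_F^2=\frac{k_j}{16}(1+k_js_j),$$
where the minimum is applied to the eigenvalues. Put
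$$a_j=k_js_j,\qquad T_j=\min(\rho/s_j,I),\qquad R_j=\rho-s_jT_j,\qquad\Psi_j=\ip{T_j}\rho-a_j^2/64.$$
Let $(P_j)$ be a flag spanned by leading eigenvectors of $\rho$. Then:
\begin{enumerate}
\item[(i)] The $s_j$ decrease in $j$, $\operatorname{rank}R_j<k_j$, $I-T_j\succeq\frac25(I-P_j)$, and $0\le\Psi_j\le1$.
\item[(ii)] $\sum_{j<L}a_j\le C$.
\item[(iii)] If primes refer to a second such matrix $\rho'$, then
\begin{equation}\label{eq:breg}
\beta_j:=\Psi_j'-\Psi_j-\ip{T_j}{\rho'-\rho}=\frac{s_j'}2\|T_j'-T_j\|_F^2+\ip{I-T_j}{R_j'}+\frac{(a_j'-a_j)^2}{64}.
\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
The left-hand side of the defining equation is nonincreasing in $s_j$ and equals $d$ near zero. The right-hand side increases in both $s_j$ and $j$. So $s_j$ exists, is unique, and decreases in $j$. Next,
$$a_j(1+a_j)/16=s_j\|T_j\|_F^2\le\ip{T_j}\rho\le1.$$
Hence $0\le\Psi_j\le1$, $a_j\le4$, and $\|T_j\|_F^2\le5k_j/16$. In particular, $\lambda_{k_j}(T_j)\le\sqrt{5/16}<3/5$. This proves (i).

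Each eigenvalue of $T_j$ is at most one, so
$$\frac{k_j}{16}\le\frac{k_j}{32}+s_j^{-2}\sum_{b>k_j/32}\lambda_b(\rho)^2.$$
Grouping the indices dyadically gives $a_j\le C\sum_{l=(j-6)_+}^L2^{(j+l)/2}\lambda_{2^l}(\rho)$. Summing over $j$, we get $\sum_ja_j\le C\sum_l2^l\lambda_{2^l}(\rho)\le2C$, which is (ii).

For (iii), drop the index $j$. We have $\beta=\ip{T'-T}{\rho'}-(a'^2-a^2)/64$. Since $\rho'=s'T'+R'$ and $T'R'=R'$,
$$\ip{T'-T}{\rho'}=\ip{I-T}{R'}+\frac{s'}2\|T'-T\|_F^2+\frac{s'}2\big(\|T'\|_F^2-\|T\|_F^2\big).$$
By the defining equation, the last term equals $a'(a'-a)/32$. Subtracting $(a'^2-a^2)/64$ from it leaves $(a'-a)^2/64$.
\end{proof}

\end{document}
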